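\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ins}{\mathcal{E}}
\newcommand{\Low}{\mathcal{L}}
\newcommand{\OPTf}{\mathsf{OPT}_{\mathrm{fin}}}
\newcommand{\OPTi}{\mathsf{OPT}_{\infty}}
\newcommand{\Pay}{\mathbf{Payoff}}
\newcommand{\Err}{\mathbf{Err}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Len}{\mathbf{Len}}
\newcommand{\dstop}{d_{\mathrm{stop}}}

\title{Self-Enforcing Calibration:\\ Long Cheap Talk Is Uncomputable}
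\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal can persuade an agent by giving him calibrated predictions. Feng and Tang showed that when calibration is imposed as a constraint, her best predictor can be computed in polynomial time. We ask what happens when nobody imposes it. The two players talk for as long as they like, and the final prediction must be calibrated although the principal is free to lie. This is the long cheap talk game of Aumann and Hart.

We prove that the principal's optimal payoff is uncomputable. No algorithm approximates it within a certain additive constant, whether conversations have bounded or unbounded length. This holds with a binary outcome, a fixed prior on a fixed set of events, and a fixed agent. More precisely, whenever $\alpha\le\beta$ are reals that can be computably approximated from below and from above respectively, some game with rational data has value $\alpha$ under bounded conversations and value $\beta$ under unbounded ones.

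A small error budget removes the obstruction. With $n$ events, the payoff of every equilibrium can be matched up to $\varepsilon$ in $O(n^3/\varepsilon^3)$ rounds, with calibration error and incentive to lie both at most $\varepsilon$. Such a conversation can be computed.
\end{abstract}

\section{Introduction}

Many decisions rest on predictions supplied by an interested party. A platform estimates the chance that a customer will like a product, and a vendor estimates the chance that its system will fail. The recipient usually cannot inspect the model behind the number. \emph{Calibration} \citep{D82,FV98} gives him a reason to use the number anyway: among the occasions on which the prediction is $p$, the outcome occurs with frequency $p$.

\citet{FT25} study how a principal should exploit the freedom that calibration leaves her. They regard calibration as a weak substitute for the commitment assumed in Bayesian persuasion \citep{KG11}, and they compute her optimal predictor in polynomial time under an $\ell_1$ or $\ell_\infty$ error budget. Some commitment remains in their model, because the principal must respect the budget even when she would gain by breaking it.

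Without that requirement, calibration has to come from the principal's own incentives, as in cheap talk \citep{CS82}. Conversation then matters. Messages interleaved with public coin flips can support predictions that no single message supports, and some payoffs require an unbounded number of rounds \citep{F90}. \citet{AH03}, building on \citet{H85}, characterized all equilibrium payoffs of this \emph{long cheap talk} game. Their characterization quantifies over infinite martingales, and to our knowledge it has not been known whether it can be turned into an algorithm. This leads to two questions.
\begin{quote}
\emph{Can the principal's best calibrated predictor be computed when calibration must enforce itself? How long does she need to talk?}
\end{quote}

\subsection{Our Contributions and Techniques}

We answer both questions. With exact incentives, the optimum is uncomputable and no computable function bounds the length of the conversation. With an error budget, polynomially many rounds suffice.

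\subsection*{The Conversation Model (Section~\ref{sec:prelim})}

We keep the environment of \citet{FT25}. The principal observes one of $n$ events, which determines the probability of a binary outcome. The agent best responds to a prediction of that outcome. Before he acts, the principal sends public messages and the players flip public coins. The conversation is \emph{self-enforcing} if the final prediction is calibrated given the transcript and the principal never gains by changing her messages. We write $\OPTf$ for her optimal payoff over conversations of bounded length, and $\OPTi$ for her optimal payoff over all conversations.

\subsection*{Result I: Uncomputability of the Optimal Payoff (Section~\ref{sec:hard})}

A real number is \emph{lower semicomputable} if it is the limit of a computable nondecreasing sequence of rationals. \emph{Upper semicomputable} numbers are defined with nonincreasing sequences. Theorem~\ref{thm:main} shows that every pair $\alpha\le\beta$, with $\alpha$ lower and $\beta$ upper semicomputable, equals $(\OPTf,\OPTi)$ for some rational instance. Only the principal's utilities depend on the pair.

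It follows that no algorithm can tell whether talking is worth $0$ or $1$ to the principal, under either convention on length. There is also a single finite game whose two values are uncomputable numbers (Corollary~\ref{cor:main}). The proof has three ingredients.

\xhdr{Computations as promises} We encode a run of a machine by a vector. Prepending an instruction to the run acts linearly on this vector. The legal runs are the zeros of a linear function that is nonnegative on all runs, so averaging cannot hide an illegal one. In the game, the vector is stored in the payoffs promised to the principal under different events.

\xhdr{Watchdogs and keys} Pairs of \emph{watchdog} events with opposite utilities force every message to preserve the promise exactly. \emph{Key} events, one for each instruction, force the conversation to process one instruction at a time. The agent's belief oscillates between two values, and each oscillation executes one instruction.

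\xhdr{Analysis by steering} The main difficulty is to exclude unintended equilibria, including those that never terminate. Since messages preserve the promise, we may evaluate it under any strategy of the principal. We choose strategies that keep the agent's belief on one side of a threshold and are absolutely continuous with respect to equilibrium play. Alternating such strategies extracts a computation from an arbitrary equilibrium.

\subsection*{Result II: Short Conversations under an Error Budget (Section~\ref{sec:short})}

Now allow calibration error $\varepsilon$ and let the principal gain up to $\varepsilon$ by lying. Theorem~\ref{thm:short} shows that $O(n^3/\varepsilon^3)$ rounds achieve $\OPTi-\varepsilon$, regardless of the number of actions. The proof charges a small fee for each round. The resulting cost function is almost convex in the belief and almost convex in the promise. Smoothing it and adding a small quadratic makes it exactly convex in each, so Jensen's inequality applies along a conversation of any length.

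\subsection{Discussions}

\xhdr{What enforcement buys} If calibration is imposed, the principal solves a linear program \citep{FT25}. The same is true if she reports privately to a trusted mediator \citep{M82}. Result I shows that these institutions make the difference between a polynomial-time problem and an undecidable one.

\xhdr{Scope of the hard instances} Each of the agent's actions is uniquely optimal on an interval of predictions, and the conversations we construct never make him indifferent. The principal's incentives, in contrast, must be exact, as Result II shows. Her utility must also depend on the event, since otherwise long conversations give her nothing beyond a single message \citep{LR20}. The numbers of events and actions are absolute constants, but they are very large.

\subsection{Open Questions and Future Directions}

We do not know the smallest number of events for which the problem is undecidable. We characterize the possible values of $\OPTf$ exactly, but we do not know whether $\OPTi$ is always upper semicomputable. The running time needed for the approximate problem is also open.

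\subsection{Additional Related Work}

The geometry of long cheap talk comes from repeated games with incomplete information \citep{H85} and the theory of bi-martingales \citep{AH86}. Our oscillation uses the mechanism of \citet{F90}, in which a belief and a promised payoff move in turn around a cycle, with a chance of stopping at every step. \citet{KM04} and \citet{MPW22} show the benefits of additional rounds in specific games. The closest computational result that we know is by \citet{BTXZ24}, who prove that approximating the sender's best equilibrium is NP-hard with a single message.

Encoding words as real numbers and comparing them by a squared difference is a standard way to reduce from Post's correspondence problem \citep{P46}. Such encodings give undecidability results for affine iterated function systems \citep{Du93} and probabilistic automata \citep{BC03}, and Section~\ref{sec:code} adapts them. Our contribution is to make equilibrium incentives enforce the encoding. The form of Theorem~\ref{thm:main} follows the description of entropies of multidimensional shifts by \citet{HM10}. Theorem~\ref{thm:short} is analogous to the bounded-round approximation of information complexity by \citet{BS16}.

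Other links between calibration and commitment are studied by \citet{GS21}, where miscalibration is costly, and by \citet{JP24}, where a forecaster must pass a calibration test.

\section{Preliminaries}\label{sec:prelim}

\xhdr{Environment} Event $i\in[n]$ occurs with probability $\lambda_i>0$ and is observed only by the principal. The outcome $y\in\{0,1\}$ then equals one with probability $\theta_i$. The agent has $m$ actions and utility $v(a,y)$. An action is a \emph{best response} to $p\in[0,1]$ if it maximizes $pv(a,1)+(1-p)v(a,0)$. The principal's expected utility from action $a$ under event $i$ is $u_i(a)$. All data are rational. We allow negative utilities, since adding a constant changes no incentives.

\xhdr{Conversations} A \emph{conversation} is played on a rooted tree in which every node has finitely many children. At a \emph{coin node}, a child is drawn with given positive probabilities. At a \emph{message node}, the principal chooses a child. A \emph{play} is a maximal path. A Borel map assigns to each play a prediction $p$ and a distribution over best responses to $p$, from which the action is drawn. A \emph{strategy} assigns a distribution over children to each message node, and the conversation prescribes a strategy $\sigma_i$ for each event. The conversation is \emph{bounded} if the tree is finite. Its number of \emph{rounds} is then the depth of the tree.

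We use $\Prob$ and $\E$ for the prescribed behavior. The \emph{mass vector} $x(\nu)$ of a node $\nu$ has entries $x_i(\nu)=\Prob[\text{event $i$, and $\nu$ is visited}]$. The node is \emph{on path} if $x(\nu)\ne0$, and its \emph{belief} $\mu(\nu)$ is then $x(\nu)$ normalized to sum to one. Only messages change the belief. Let $\nu_t$ be the node visited after $t$ rounds, or the leaf if the play has ended. The martingale $\mu(\nu_t)$ converges to the belief $\mu_\infty$ given the play.

\xhdr{Principal's problem} Let $w_i(\nu)$ be the supremum of the expected value of $u_i$ over all strategies starting at $\nu$. It is the average over children at a coin node and the maximum over children at a message node. Define
\[
\Pay=\E[u_i(a)],\qquad
\Err=\E\bigl|p-\E[y\mid\text{play}]\bigr|,\qquad
\Reg=\sum\nolimits_i\lambda_iw_i(\text{root})-\Pay .
\]
By Jensen's inequality, $\Err$ is at least the usual expected calibration error $\E|p-\E[y\mid p]|$.

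\begin{definition}[Self-enforcing conversation]
A conversation is \emph{$\varepsilon$-self-enforcing} if $\Err\le\varepsilon$ and $\Reg\le\varepsilon$. It is \emph{self-enforcing} if this holds with $\varepsilon=0$. We let $\OPTi$ be the supremum of $\Pay$ over self-enforcing conversations, and $\OPTf$ the supremum over bounded ones.
\end{definition}

\citet{AH03} let the players exchange simultaneous messages forever, with no coins. They show that this yields the same equilibrium payoffs as alternating between messages of the informed player and jointly controlled lotteries. Thus $\OPTi$ is the sender's optimal payoff in their game. Our proofs do not use this equivalence.

For a fixed event $j$, we write $u_j$ for the random variable $u_j(a)$. Since the principal can imitate the strategy of any event, every on-path node satisfies
\begin{equation}\label{eq:imitate}
w_j(\nu)\ge\E[u_j\mid\nu].
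\end{equation}
If the conversation is self-enforcing and $x_j(\nu)>0$, then $\sigma_j$ attains $w_j(\nu)$ from $\nu$.

\begin{lemma}[A given number of rounds]\label{lem:tarski}
Given an instance, an integer $t$ and a rational $\varepsilon\ge0$, one can compute an optimal $\varepsilon$-self-enforcing conversation with at most $t$ rounds.
\end{lemma}
\begin{proof}
We reduce the branching from the leaves upward, using Carath\'eodory's theorem. At a message node, rescale the children's mass vectors by nonnegative factors. At most $n+2$ nonzero factors are needed to preserve their sum and their contributions to $\Pay$ and $\Err$. Deleting the other children cannot increase any $w_i$. At a coin node, reweight the children while preserving the total probability, the $n$ values $w_i$ and those two contributions. This leaves at most $n+3$ children.

Finitely many trees remain. On each, the problem is a compact semialgebraic program, which can be solved by quantifier elimination \citep{T51}.
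\end{proof}

\section{Uncomputability of the Optimal Payoff}\label{sec:hard}

\subsection{Main Results}

\begin{theorem}[Universality]\label{thm:main}
There exist fixed $n,m,\lambda,\theta,v$ and a constant $B$ with the following property. Given algorithms for rational sequences $\alpha_j\uparrow\alpha$ and $\beta_j\downarrow\beta$ in $[0,1]$, where $\alpha\le\beta$, one can compute rational utilities $u_i(a)\in[-B,B]$ such that
\[
\OPTf=\alpha\qquad\text{and}\qquad\OPTi=\beta .
\]
The payoff without communication is $0$. The payoff $\beta$ is attained by a conversation that ends almost surely.
\end{theorem}

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(i)] No algorithm distinguishes $\OPTf=0$ from $\OPTf=1$, or $\OPTi=0$ from $\OPTi=1$. For utilities in $[0,1]$, neither value can be approximated within some absolute additive constant.
\item[(ii)] The possible values of $\OPTf$ are exactly the lower semicomputable reals. There is an instance in which both $\OPTf$ and $\OPTi$ are uncomputable numbers.
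\item[(iii)] Among instances with $\OPTf=1$, the number of rounds needed to obtain payoff $1/2$ is not bounded by any computable function of the instance.
\end{enumerate}
\end{corollary}

Section~\ref{sec:code} encodes computations by vectors, and Section~\ref{sec:instance} builds the instance. Sections~\ref{sec:complete} and~\ref{sec:sound} prove the lower and upper bounds on the payoff.

\subsection{Encoding Computations by Linear Maps}\label{sec:code}

\xhdr{The machine} A nondeterministic queue automaton has a finite instruction set $\Ins$. Instruction $e$ applies in state $q_e$ when the first symbol of the queue is $g_e$. It removes that symbol, appends a nonempty word $\gamma_e$, moves to state $q'_e$, and may print a bit. Such automata simulate Turing machines by rotating the tape through the queue.

We fix one automaton with the following behavior. It starts in state $q_{\rm in}$ with a nonempty queue $\gamma_{\rm in}$ that describes the two given algorithms. For $j=1,2,\dots$, it guesses and prints a bit $b_j$, and then computes $\alpha_j$, $\beta_j$ and $r_j=\sum_{k\le j}b_k2^{-k}$. If $r_j>\beta_j$, it gets stuck. Otherwise it continues, and if $r_j\le\alpha_j$ it may instead enter a state $q_{\rm halt}$. It makes no other choices. In state $q_{\rm halt}$ it repeatedly removes a symbol and appends a padding symbol $0$, which no instruction can read.

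\xhdr{Runs} Identify the states and the readable symbols with digits in $\{1,\dots,K-2\}$. For a finite or infinite word $\gamma$, let $\langle\gamma\rangle\in[0,1]$ be the number with base-$K$ digits $\gamma$, padded with zeros. Because the digit $K-1$ is unused, this number determines the padded word.

A \emph{run} is any finite or infinite sequence $e_1e_2\cdots$ of instructions. Its \emph{reward} $r$ is the binary fraction formed by its printed bits. Put
\[
\xi_1=\langle q_{e_1}q_{e_2}\cdots\rangle,\quad
\xi_2=\langle q'_{e_1}q'_{e_2}\cdots\rangle,\quad
\xi_3=\langle g_{e_1}g_{e_2}\cdots\rangle,\quad
\xi_4=\langle \gamma_{e_1}\gamma_{e_2}\cdots\rangle,
\]
where $q_{\rm halt}$ is appended to the first word if the run is finite. The run is \emph{legal} if $\varphi(\xi)=0$, where
\[
\varphi(\xi)=\Bigl(\xi_1-\frac{q_{\rm in}+\xi_2}{K}\Bigr)^2+\Bigl(\xi_3-\langle\gamma_{\rm in}\rangle-K^{-|\gamma_{\rm in}|}\xi_4\Bigr)^2 .
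\]

\begin{lemma}\label{lem:runs}
The supremum of the rewards of finite legal runs is $\alpha$. Every infinite legal run prints infinitely many bits, and the maximum reward of a legal run is $\beta$.
\end{lemma}
\begin{proof}
The first square vanishes exactly when the run starts in $q_{\rm in}$, consecutive states match, and a finite run ends in $q_{\rm halt}$. The second vanishes exactly when the symbols read agree, up to padding, with $\gamma_{\rm in}\gamma_{e_1}\gamma_{e_2}\cdots$. All these words are nonempty, so the $t$-th symbol is written before step $t$. Hence the legal runs are the infinite computations of the automaton and the finite computations that end in $q_{\rm halt}$ with only padding in the queue.

An infinite computation never enters $q_{\rm halt}$, so it prints infinitely many bits and has $r_j\le\beta_j$ for all $j$. Its reward is at most $\beta$, and printing a binary expansion of $\beta$ attains this. A finite legal run has reward $r_j\le\alpha_j\le\alpha$ for some $j$. Conversely, printing the first $j$ bits of $\alpha_j$ and halting gives reward at least $\alpha_j-2^{-j}$.
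\end{proof}

\xhdr{Codes} Write vectors of $\R^{22}=\R\times\R^4\times\R^{4\times4}\times\R$ as $d=(\tau,\xi,M,r)$. Let $D$ be the cube on which $\tau=1$ and all other entries lie in $[0,1]$. The \emph{code} of a run is $(1,\xi,\xi\xi^{\top},r)\in D$. Let $\dstop$ be the code of the empty run.

Prepending an instruction $e$ to a run maps each $\xi_j$ to $s_j+t_j\xi_j$, where $s_j\ge0$, $0<t_j\le1/K$ and $s_j+t_j\le1$. On codes this is a linear map $L_e$. It fixes $\tau$ and sends
\[
\xi_j\mapsto s_j\tau+t_j\xi_j,\qquad
M_{jk}\mapsto s_js_k\tau+s_jt_k\xi_k+s_kt_j\xi_j+t_jt_kM_{jk}.
\]
It sends $r$ to $(b\tau+r)/2$ if $e$ prints $b$, and fixes $r$ otherwise. These formulas give $L_eD\subseteq D$.

Since $\varphi$ is quadratic, there is a rational linear function $\Phi$ with $\Phi(1,\xi,\xi\xi^\top,r)=\varphi(\xi)$. Let $D_0=D\cap\{\Phi=0\}$, and let $C$ and $C_0$ be the cones generated by $D$ and $D_0$. For a closed convex cone $T\subseteq C$, define
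\[
F(T)=\R_+\dstop+\sum\nolimits_{e\in\Ins}L_eT .
\]
This is again a closed convex subcone of $C$, because its section at $\tau=1$ is compact.

\begin{lemma}\label{lem:cones}
If $d\in C_0\cap F^t(\{0\})$ for some $t$, then $r(d)\le\alpha\tau(d)$. If $d\in C_0\cap\bigcap_tF^t(C)$, then $r(d)\le\beta\tau(d)$.
\end{lemma}
\begin{proof}
Assume $\tau(d)=1$. In the first case, $d$ is an average of codes of finite runs. Since $\Phi\ge0$ on codes and $\Phi(d)=0$, these runs are legal, and Lemma~\ref{lem:runs} applies.

For the second case, let $\Theta_t$ consist of the codes of runs shorter than $t$ and all the sets $L_{e_1}\cdots L_{e_t}D$. These sets are compact and decreasing, and $\Theta_t$ generates $F^t(C)$. By Carath\'eodory's theorem and compactness, $d$ is an average of finitely many points of $\bigcap_t\Theta_t$. By K\H{o}nig's lemma, each such point is the code of a finite run, or lies in $L_{e_1}\cdots L_{e_t}D$ for every prefix of an infinite run. In the latter case its entries $\xi$ and $M$ are those of the run's code, because each instruction contracts each $\xi_j$. Its entry $r$ is also correct if the run prints infinitely many bits. So $\Phi\ge0$ at all these points, and $\Phi(d)=0$ forces all the runs to be legal. Lemma~\ref{lem:runs} applies again.
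\end{proof}

\subsection{Construction of the Instance}\label{sec:instance}

Add a start symbol $0$ to the instructions, and let $\Ins^+=\Ins\cup\{0\}$ and $N=|\Ins^+|\ge3$. We attach to each action a vector, called its \emph{item}, in the space
\[
U\oplus V\oplus\bigoplus\nolimits_{e\in\Ins^+}W_e,\qquad U=\R^2,\quad V=W_e=\R^{22}.
\]
We write $[\cdot]_U$, $[\cdot]_V$ and $[\cdot]_e$ for the inclusions of the blocks. Define
\[
z^*=[(1,1)]_U,\qquad O_0(d)=[(2\tau(d),2r(d))]_U,\qquad O_e(d)=[L_ed]_V\quad(e\in\Ins).
\]

\xhdr{Events} There are three kinds of events. The prior is proportional to the stated masses.
\begin{itemize}
\item One \emph{beneficiary} $\star$, with $\theta=0$ and mass $1$.
\item One \emph{key} for each $e\in\Ins^+$, with $\theta=1$ and mass $4$.
\item Two \emph{watchdogs} $(j,+)$ and $(j,-)$ for each coordinate $j$ of the item space, each with $\theta=0$ and mass $9N$.
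\end{itemize}
For a mass vector $x$, let $h(x)$ be the mass of the keys and $l(x)$ the remaining mass. Its \emph{odds} are $h(x)/l(x)\in[0,\infty]$. These equal $p/(1-p)$ for the calibrated prediction $p$.

Let $\mathbf 1_i$ be the unit vector of event $i$, fix a watchdog $k_0$, and put $\kappa=1/(4N^2)$. We will use the following nonnegative mass vectors.
\[
\begin{array}{ll}
\toprule
\text{mass vector}&\text{odds}\\
\midrule
x^3=\mathbf 1_\star+2\sum_f\mathbf 1_f & o_3=2N\\
x^{4,e}=\mathbf 1_e+\kappa\mathbf 1_\star & o_4=4N^2\\
x^{2,e}=x^3-x^{4,e} & o_2=(2N-1)/(1-\kappa)\\
x^{1,e}=x^{2,e}-\tfrac12x^3 & o_1=(2N-2)/(1-2\kappa)\\
x'=N\mathbf 1_{k_0}+2\sum_f\mathbf 1_f & 2\\
x^0=x^3+x' & 4N/(N+1)\\
\bottomrule
\end{array}
\]
Here $e$ and $f$ range over the keys, and $4<o_1<o_2<o_3<o_4$.

\xhdr{Actions} Choose four closed rational intervals of odds, called \emph{zones}, and thresholds with
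\[
1<I_1<c_1<I_2<c_2<I_3<c_3=2N+1<c_4=3N^2<I_4 .
\]
The interiors of the zones contain their \emph{cores}, which are $[2,o_1]$, $\{o_2\}$, $\{o_3\}$ and $\{o_4\}$ respectively. Note that $c_4>Nc_3$. The zones have the following items, where $e\in\Ins^+$ and $d$ ranges over the vertices of $D$.
\[
\begin{array}{cl}
\toprule
\text{zone}&\text{items}\\
\midrule
I_1 & [d]_V,\ \text{ and }[s]_U\text{ for }s\in\{0,2\}^2\\
I_2 & 2[d]_e-[d]_V\\
I_3 & [\dstop]_V,\ \text{ and }2O_e(d)-[d]_e\quad\text{(for $e=0$, use the vertices of $D_0$)}\\
I_4 & [d]_e\\
\bottomrule
\end{array}
\]
The polytope $D_0$ is a hyperplane section of a fixed cube, so it has boundedly many vertices. We repeat vertices to make the length of the list independent of the input.

Each item is carried by two actions. They are assigned disjoint intervals inside the zone, one below the core and one above it, and different items receive disjoint intervals. The \emph{default} action has item $z^*$ and is assigned the odds $[0,1]$. Each remaining interval is assigned an \emph{idle} action with item $0$.

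In terms of predictions, these intervals have rational endpoints $0=p_0<\dots<p_m=1$. Give action $a$ the expected utility $(p_{a-1}+p_a)p-p_{a-1}p_a$ for the agent. This is a chord of $p^2$, so $a$ is a best response exactly on $[p_{a-1},p_a]$.

\xhdr{Principal's utilities} Consider an action with item $z$.
\begin{itemize}
\item Watchdog $(j,\pm)$ receives $\pm(z_j-z^*_j)$.
\item Key $e$ receives $-1$ if the action lies in $I_4$ and has item $[d]_f$ with $f\ne e$. Otherwise it receives $0$.
\item The beneficiary receives $\rho(z)/\lambda_\star$ if the action lies in $I_3$, where $\rho(z)$ is the second coordinate of the block $U$. Otherwise it receives $0$.
\end{itemize}
Every item has $\rho(z)\ge0$, and the default action gives $0$ to every event. The input affects only the vertices of $D_0$. In particular, the utilities are bounded by an absolute constant.

\subsection{From Computations to Conversations}\label{sec:complete}

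\begin{proposition}\label{prop:complete}
For every legal run with reward $r$, there is a self-enforcing conversation with payoff $r$. It ends almost surely, and it is bounded if the run is finite.
\end{proposition}
\begin{proof}
We describe messages by how they split the mass vector, ignoring overall scale. Any split $x=\sum_jx^j$ into nonnegative vectors is implemented by sending message $j$ with probability $x^j_i/x_i$ under event $i$.

Suppose that the odds of $x$ lie in the core of a zone and that $z$ is an average of items of that zone. To \emph{settle} $z$ at $x$, a coin first draws an item with mean $z$. A message then splits $x$ into two parts whose odds lie inside the two intervals of that item. This is possible because the intervals lie on opposite sides of the core. The play ends with the calibrated prediction. Both actions give the principal the same utility.

Let the run be $e_1e_2\cdots$, put $e_0=0$, and let $d_t$ be the code of $e_{t+1}e_{t+2}\cdots$. Then $d_0\in D_0$ and $d_t=L_{e_{t+1}}d_{t+1}$. The conversation opens as follows.
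\begin{enumerate}
\item A message splits the prior into $x^0$ and a remainder consisting of watchdogs. The remainder ends with the default action.
\item At $x^0$, a fair coin either settles $[(0,2-2r)]_U$ or continues.
\item A message splits $x^0$ into $x'$, which settles $O_0(d_0)=[(2,2r)]_U$, and $x^3$, which continues.
\end{enumerate}
Then, for $t=0,1,\dots$, with $e=e_t$ and $d=d_t$, it performs the following steps.
\begin{enumerate}
\item[(a)] At $x^3$, a fair coin either settles $2O_e(d)-[d]_e$ or continues.
\item[(b)] A message splits $x^3$ into $x^{4,e}$, which settles $[d]_e$ using items of block $e$, and $x^{2,e}$, which continues.
\item[(c)] At $x^{2,e}$, a fair coin either settles $2[d]_e-[d]_V$ or continues.
\item[(d)] A message splits $x^{2,e}$ into $x^{1,e}$, which settles $[d]_V$, and $\frac12x^3$. The latter settles $[\dstop]_V$ if the run has length $t$, and otherwise proceeds to iteration $t+1$.
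\end{enumerate}
Because of the coins, the play ends almost surely under every strategy. The infinite play, if present, receives prediction $0$ and the default action.

Assign the promise $z^*$ to steps 1 and 2, and $O_0(d_0)$ to step 3. Assign $O_e(d)$ to (a), $[d]_e$ to (b) and (c), and $[d]_V$ to (d). The last promise equals $O_{e_{t+1}}(d_{t+1})$, or $[\dstop]_V$ at the end of the run. Thus messages preserve the promise, and coins preserve it in expectation. Every strategy therefore has expected item $z^*$, so the watchdogs are indifferent and receive $0$.

No key is sent to the branch $x^{4,e}$ of another key, so each key receives its maximum utility $0$. The beneficiary is paid only in step (a) of iteration $0$. Its prescribed strategy reaches that payment with the largest possible probability, $1/4$, and the expected payment there is $4r/\lambda_\star$. Hence the conversation is self-enforcing and has payoff $r$.
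\end{proof}

\subsection{From Conversations to Computations}\label{sec:sound}

Fix any self-enforcing conversation, possibly one that never ends. Let $Z$ be the expected item given the play. We write $o(\nu)$ for the odds of $x(\nu)$, and call the odds of $\mu_\infty$ the \emph{final odds}. Almost surely, the interval of the chosen action contains the final odds.

\begin{lemma}[Watchdogs]\label{lem:watch}
Under every strategy, the expectation of $Z$ is $z^*$. Every key has expected utility $0$.
\end{lemma}
\begin{proof}
Fix a watchdog $k$ and let $\omega(x)=(x_k-2h(x))_+$. This function is subadditive and positively homogeneous. It is positive at the root because $9N>8N$.

Let $f\ge0$ be a bounded function on nodes with two properties. At a coin node, $f$ is at most its average over the children. At a message node, $f$ does not decrease on passing to a child $\nu'$ with $\omega(x(\nu'))>0$. Then $\omega(x(\nu))f(\nu)$ is at most the sum of the same quantity over the children of $\nu$. So for every $t$,
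\begin{equation}\label{eq:watch}
\omega(\lambda)f(\text{root})\le\E\bigl[\omega(\mu(\nu_t))f(\nu_t)\bigr].
\end{equation}
Let $A$ be the set of plays with $\omega(\mu_\infty)>0$. On $A$ the final odds are below $1/2$, so the default action is taken. If $f(\nu_t)\to0$ almost surely on $A$, then \eqref{eq:watch} and bounded convergence give $f(\text{root})=0$.

First take $f=(w_k)_+$. It has the two properties because watchdog $k$ sends only optimal messages. Moreover,
\[
\mu_k(\nu_t)\,w_k(\nu_t)=\E[\mathbf 1\{\text{event }k\}\,u_k\mid\nu_t]
\]
tends to $0$ on $A$, while $\mu_k(\nu_t)$ has a positive limit there. So $w_k(\text{root})\le0$. Applying this to both watchdogs of every coordinate proves the first claim.

Next take $f=-w_e$ for a key $e$. It has the two properties because $w_e$ is an average at coin nodes and a maximum at message nodes. By \eqref{eq:imitate}, $0\le f(\nu_t)\le-\E[u_e\mid\nu_t]$, which tends to $0$ on $A$. So $w_e(\text{root})=0$.
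\end{proof}

The expectation of $Z$ from a node $\nu$ is therefore the same under all strategies. Otherwise, changing a fully mixed strategy below $\nu$ would change the expectation at the root. We call this common value the \emph{promise} $z(\nu)$. Messages preserve it. Under every strategy, $z(\nu_t)$ is a bounded martingale that converges to $Z$.

An arbitrary strategy may lead to a $\Prob$-null set of plays, on which the predictions are unconstrained. The next lemma supplies strategies that avoid this problem.

\begin{lemma}[Steering]\label{lem:steer}
Let $\ell$ be a linear function with $\ell(x(\nu))>0$. There is a strategy from $\nu$ that visits only nodes with $\ell>0$, whose law is absolutely continuous with respect to $\Prob$, and under which $\ell(\mu_\infty)>0$ almost surely.
\end{lemma}
\begin{proof}
At a message node, choose a child $\nu'$ with probability proportional to $\ell(x(\nu'))_+$. The children's mass vectors sum to that of the parent. So this probability is at most $\ell(x(\nu'))_+$ divided by the value of $\ell$ at the parent. At a coin node, the same bound holds with equality. Hence each descendant $\nu'$ is reached with probability at most
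\[
\frac{\ell(x(\nu'))_+}{\ell(x(\nu))}=\Prob[\nu']\,\frac{\ell(\mu(\nu'))_+}{\ell(x(\nu))}.
\]
Sum this bound over the nodes of depth $t$ and the earlier leaves in any subtree, and let $t\to\infty$. It follows that the law of the play has density at most $\ell(\mu_\infty)_+/\ell(x(\nu))$ with respect to $\Prob$.
\end{proof}

To \emph{steer above $c$} is to use this strategy with $\ell=h-cl$. To \emph{steer below $c$} is to use $\ell=cl-h$. We write $c^-<c<c^+$ for numbers in the same gap between zones as $c$. Let
\[
\Low=[\R_+^2]_U+[C]_V .
\]
The cones $\Low$ and $C$ lie in nonnegative orthants. So a random vector in either cone with mean zero vanishes almost surely.

\begin{lemma}\label{lem:facts}
Let $\nu$ be on path.
\begin{enumerate}
\item[(a)] If $o(\nu)\le c_1$, then $z(\nu)\in\Low$.
\item[(b)] If $o(\nu)\le c_2$, then every $W$-block of $z(\nu)$ lies in $C$.
\item[(c)] If $o(\nu)\ge c_2$, then the $(U,V)$-part of $z(\nu)$ lies in $\Low$.
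\item[(d)] If $o(\nu)\ge c_4$, then $z(\nu)\in[C]_e$ for some $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), (b) and (c), steer below $c_1^+$, below $c_2^+$ and above $c_2^-$, respectively. Every item that can occur satisfies the stated condition, and hence so does the expectation.

For (d), since $c_4>Nc_3$, some key $e$ has $x_e(\nu)>c_3l(x(\nu))$. Apply Lemma~\ref{lem:steer} with $\ell=x_e-c_3l$. The final odds exceed $c_3$, so the action is idle or lies in $I_4$. Key $e$ has positive final belief. By Lemma~\ref{lem:watch}, the action therefore almost surely does not penalize this key. Thus $Z\in[C]_e$.
\end{proof}

Call an on-path node \emph{rising} if $o(\nu)>c_1$ and $z(\nu)\in\Low$. Call it \emph{falling, with content $d$}, if $o(\nu)<c_4$ and $z(\nu)=[d]_e$ for some $e$ and some $d\in C$. For a closed convex cone $T\subseteq C$, define the closed convex cone
\[
G(T)=[F(T)]_V+O_0(T\cap C_0).
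\]

\begin{lemma}[One instruction per oscillation]\label{lem:step}
Let $T\subseteq C$ be a closed convex cone.
\begin{enumerate}
\item[(i)] If $\nu$ is rising and all its falling proper descendants have content in $T$, then $z(\nu)\in G(T)$.
\item[(ii)] If $\nu$ is falling and all rising nodes in its subtree have promise in $G(T)$, then its content lies in $F(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part uses optional stopping twice. On plays that never stop, the stopped promise is $Z$. Odds change only through messages, so a node at which they cross a threshold has the same promise as its parent.

\xhdr{Part (i), reduction to $o(\nu)\ge c_2$} If $o(\nu)<c_2$, steer above $c_1$ and stop at the first node with odds at least $c_2$. At that node, the $W$-blocks lie in $C$ by Lemma~\ref{lem:facts}(b) applied to the parent. On plays that never stop, the action is idle or lies in $I_2$, so the $W$-blocks of $Z$ also lie in $C$. These blocks have mean zero, and therefore vanish. It follows that $Z=0$ on plays that never stop. By Lemma~\ref{lem:facts}(c), the stopping nodes have promises in $\Low$, so they are rising. It suffices to prove the claim for them.

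\xhdr{Part (i), conclusion} Assume $o(\nu)\ge c_2$ and $z(\nu)\ne0$. Then $z(\nu)$ lies in no $[C]_e$, so $o(\nu)<c_4$. Steer above $c_2^-$ and stop at the first node with odds at least $c_4$. By Lemma~\ref{lem:facts}(d), its parent is falling. This parent differs from $\nu$, so its content lies in $T$. On plays that never stop, the action is idle or lies in $I_3$. Hence
\[
z(\nu)=s[\dstop]_V+\sum_{e\in\Ins^+}\bigl(2O_e(d_e)-[d_e]_e\bigr)+\sum_{e\in\Ins^+}[d'_e]_e,
\]
with $s\ge0$, $d_e\in C$, $d_0\in C_0$ and $d'_e\in T$. The $W$-blocks of $z(\nu)$ vanish, so $d_e=d'_e\in T$ for every $e$. Therefore $z(\nu)\in G(T)$.

\xhdr{Part (ii), reduction to $o(\nu)\le c_2$} Let $z(\nu)=[d]_e$. If $o(\nu)>c_2$, steer below $c_4$ and stop at the first node with odds at most $c_2$. At that node, the $(U,V)$-part lies in $\Low$ by Lemma~\ref{lem:facts}(c) applied to the parent. On plays that never stop, the action is idle or lies in $I_3$, so the same holds for $Z$. This part has mean zero, and therefore vanishes. Every item of $I_3$ has a nonzero $(U,V)$-part, so $Z=0$ on plays that never stop.

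At the stopping nodes, all $W$-blocks lie in $C$ by Lemma~\ref{lem:facts}(b). Those other than $W_e$ have mean zero and vanish. So the stopping nodes are falling, and $d$ is an average of their contents and zero. It suffices to prove the claim for them.

\xhdr{Part (ii), conclusion} Assume $o(\nu)\le c_2$ and $d\ne0$. Lemma~\ref{lem:facts}(a) gives $o(\nu)>c_1$. Steer below $c_2^+$ and stop at the first node with odds at most $c_1$. Its parent is rising by Lemma~\ref{lem:facts}(a), so its promise lies in $G(T)$. On plays that never stop, the action is idle or lies in $I_2$. Hence
\[
[d]_e=g+\sum_{f\in\Ins^+}\bigl(2[d_f]_f-[d_f]_V\bigr),\qquad g\in G(T),\quad d_f\in C.
\]
The $W$-blocks give $d_e=d/2$ and $d_f=0$ for $f\ne e$. The $V$-block then shows that $d/2$ equals the $V$-block of $g$, which lies in $F(T)$.
\end{proof}

\begin{proposition}\label{prop:sound}
Every self-enforcing conversation has payoff at most $\beta$. Every bounded one has payoff at most $\alpha$.
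\end{proposition}
\begin{proof}
We first find a cone $T$ such that every rising node has its promise in $G(T)$. All falling nodes have content in $C$. Applying both parts of Lemma~\ref{lem:step} repeatedly shows that they have content in $F^t(C)$ for every $t$. So we may take $T=\bigcap_tF^t(C)$.

For a bounded conversation we use induction on the height of a node. The cones $F^j(\{0\})$ increase with $j$. By Lemma~\ref{lem:step}, rising nodes of height at most $j$ have promise in $G(F^j(\{0\}))$, and falling nodes of height at most $j$ have content in $F^{j+1}(\{0\})$. So we may take $T=F^t(\{0\})$, where $t$ is the depth of the tree.

By Lemma~\ref{lem:watch}, only the beneficiary contributes to the payoff. Follow its strategy from the root, where the odds are below $1$, and stop at the first node $\nu$ with odds above $c_1$. This node is rising by Lemma~\ref{lem:facts}(a). From there, the beneficiary receives at most $\rho(z(\nu))/\lambda_\star$ in expectation, because $\rho\ge0$ on all items. On plays that never stop, it receives $0$ and $Z\in\Low$. Optional stopping gives
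\[
z^*=g+g',\qquad g\in G(T),\quad g'\in\Low,\qquad \Pay\le\rho(g).
\]
The $U$-block of $g$ equals $(\tau(d),r(d))$ for some $d\in T\cap C_0$. The first coordinate of $z^*$ is $1$, so $\tau(d)\le1$. Thus $\Pay\le r(d)$, and Lemma~\ref{lem:cones} gives both bounds.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the instance of Section~\ref{sec:instance}. Lemma~\ref{lem:runs} and Proposition~\ref{prop:complete} give $\OPTf\ge\alpha$ and a conversation with payoff $\beta$ that ends almost surely. Proposition~\ref{prop:sound} gives the matching upper bounds. Without communication, the agent takes the default action.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (i), fix a Turing machine, and let $H_j$ be $1$ if it halts within $j$ steps and $0$ otherwise. With $\alpha_j=H_j$ and $\beta_j=1$, the value $\OPTf$ is $1$ if the machine halts and $0$ otherwise. With $\alpha_j=0$ and $\beta_j=1-H_j$, the value $\OPTi$ is $0$ if it halts and $1$ otherwise. Rescaling the utilities to $[0,1]$ leaves a gap of $1/(2B)$.

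For (ii), Lemma~\ref{lem:tarski} with $t=1,2,\dots$ shows that $\OPTf$ is lower semicomputable. The converse follows from the theorem and a positive rational affine change of the utilities. For the second claim, take an uncomputable lower semicomputable $\Omega\in(0,1)$, and put $\alpha=\Omega/2$ and $\beta=1-\Omega/2$.

For (iii), a computable bound together with Lemma~\ref{lem:tarski} would contradict (i).
\end{proof}

\section{Short Conversations under an Error Budget}\label{sec:short}

\begin{theorem}[Polynomially many rounds suffice]\label{thm:short}
Consider any instance with $n$ events and principal's utilities in $[0,1]$. For every rational $\varepsilon\in(0,1)$, there is an $\varepsilon$-self-enforcing conversation with $O(n^3/\varepsilon^3)$ rounds and payoff at least $\OPTi-\varepsilon$. Such a conversation can be computed from the instance and $\varepsilon$.
\end{theorem}

This is consistent with Corollary~\ref{cor:main}, because an $\varepsilon$-self-enforcing conversation may pay much more than $\OPTi$.

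\subsection{A Cost Function and Its Smoothing}

A bounded conversation $\Pi$ can be evaluated at any mass vector $x\in\R_+^n$ in place of the prior, with its strategies and leaf labels held fixed. Let $P_i$ be the law of the leaf under $\sigma_i$, and define
\[
\Err_x=\sum_{\text{leaves }\nu}\Bigl|\sum\nolimits_ix_iP_i(\nu)\bigl(\theta_i-p(\nu)\bigr)\Bigr|.
\]
Let $\Pay_x$ and $\Len_x$ be the $x$-weighted sums of the expected utilities and of the expected numbers of rounds. Let $w(\Pi)=(w_i(\text{root}))_i$, which does not depend on $x$.

Let $\mathcal O\subseteq\R^n$ be the set of vectors that strictly exceed, in every coordinate, some average of the vectors $u(a)=(u_i(a))_i$. This set is open and convex. Fix a fee $\eta>0$. For $x\ge0$ and $b\in\mathcal O$, put
\[
J(x,b)=\inf_{\Pi:\ w(\Pi)<b}\ \Bigl\{\Err_x+\bigl(\langle x,b\rangle-\Pay_x\bigr)+\eta\,\Len_x\Bigr\}.
\]
All three terms are nonnegative. The function $J$ is positively homogeneous in $x$. It is locally bounded, since a single coin is feasible. It is upper semicontinuous, and hence measurable, since the constraint on $b$ is open.

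Fix $0<\delta\le1/n$. Let $\chi,\zeta\in(0,\delta)^n$ have independent coordinates with density $k(s)=(2/\delta)\sin^2(\pi s/\delta)$.

\begin{lemma}[Smoothing]\label{lem:smooth}
For beliefs $\mu$ and vectors $b$ in the closure of $\mathcal O$, the function
\[
\Psi(\mu,b)=\E_{\chi,\zeta}\,J(\mu+\chi,b+\zeta)+\frac{12\pi^2\eta}{\delta^2}\bigl(\|\mu\|_2^2+\|b\|_2^2\bigr)
\]
is convex in $\mu$ for fixed $b$, and convex in $b$ for fixed $\mu$.
\end{lemma}
\begin{proof}
Joining conversations below a new message node takes the coordinatewise maximum of their vectors $w$. Joining them below a new coin node takes the average. Either operation adds one round. So for every finite split $x=\sum_jx^j$ and every finite average $b=\sum_jq_jb^j$,
\[
J(x,b)\le\sum\nolimits_jJ(x^j,b)+\eta\|x\|_1,\qquad
J(x,b)\le\sum\nolimits_jq_jJ(x,b^j)+\eta\|x\|_1 .
\]
Restrict to $\|x\|_1\le2$ and fix either argument. Then $J$ exceeds its convex envelope in the other argument by a remainder in $[0,2\eta]$. Smoothing preserves the convexity of the envelope, so we only need to bound the curvature of the smoothed remainder.

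Let $\bar k$ be the product density on $\R^n$, and let $s_i=(k'/k)(\chi_i)$. The $s_i$ are independent, with mean zero and variance $4\pi^2/\delta^2$. Also $\int|k''|\le4\pi^2/\delta^2$. For a unit vector $v$,
\[
\|\partial_v^2\bar k\|_{L^1}\le\sum\nolimits_iv_i^2\int|k''|+\E\Bigl|\Bigl(\sum\nolimits_iv_is_i\Bigr)^2-\sum\nolimits_iv_i^2s_i^2\Bigr|\le\frac{12\pi^2}{\delta^2}.
\]
So the smoothed remainder has second derivative at least $-24\pi^2\eta/\delta^2$ in every direction. The quadratic term compensates for this.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}

Fix a self-enforcing conversation with payoff $R\ge\OPTi-\varepsilon/2$.

\xhdr{Step 1: promises} We assign each node a vector $b(\nu)$ with $w(\nu)\le b(\nu)\le\mathbf 1$, starting from $b(\text{root})=w(\text{root})$. At a message node, pass $b$ unchanged to the children. At a coin node, write $b_i(\nu)=w_i(\nu)+s_i(1-w_i(\nu))$ with $s_i\in[0,1]$, and give each child $\nu'$ the value $w_i(\nu')+s_i(1-w_i(\nu'))$.

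Write $\mu_t=\mu(\nu_t)$ and $b_t=b(\nu_t)$. In each round, one of these stays fixed and the other takes a martingale step. By \eqref{eq:imitate}, $b_t\ge\E[u\mid\nu_t]$, so $b_t$ lies in the closure of $\mathcal O$. Bilinearity gives $\E\langle\mu_t,b_t\rangle=R$. Lemma~\ref{lem:smooth} gives $\Psi(\lambda,b_0)\le\E\Psi(\mu_t,b_t)$, and therefore
\begin{equation}\label{eq:jensen}
\E J(\lambda+\chi,b_0+\zeta)\le\E J(\mu_t+\chi,b_t+\zeta)+O(n\eta/\delta^2).
\end{equation}
The last term does not depend on $t$.

\xhdr{Step 2: late nodes have small cost} Given $\nu_t$, consider a single coin that draws an action $a$ from its conditional law and announces the prediction $\E[p\mid\nu_t,a]$. The action is a best response to this prediction, because best-response sets are intervals. This conversation has $w=\E[u\mid\nu_t]<b_t+\zeta$.

At $(\mu_t,b_t)$, the expected values of its first two cost terms are at most
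\[
\E\bigl|p-\E[p\mid\nu_t]\bigr|\qquad\text{and}\qquad R-\E\langle\mu_t,u\rangle .
\]
Both tend to zero by martingale convergence, since $\E\langle\mu_\infty,u\rangle=R$. The shifts $\chi$ and $\zeta$ add $O(n\delta)$, and the fee adds at most $2\eta$. Let $t\to\infty$ in \eqref{eq:jensen}. We obtain shifts $\chi,\zeta$ and a bounded conversation $\Pi$ with $w(\Pi)<b_0+\zeta$ whose cost at $(\lambda+\chi,b_0+\zeta)$ is at most
\[
c=O(n\delta+n\eta/\delta^2).
\]

\xhdr{Step 3: restoring the prior and truncating} The second and third cost terms are sums of nonnegative contributions of the events. So they do not increase when $\lambda+\chi$ is replaced by $\lambda$. Under the true prior, $\Pi$ therefore satisfies
\[
\Err\le c+n\delta,\qquad \langle\lambda,b_0+\zeta\rangle-\Pay\le c,\qquad \Len\le c/\eta .
\]
Cut the tree at depth $\lceil1/\eta\rceil$. Replace each removed subtree by one coin, which draws a leaf label from the law that some fixed strategy induces in that subtree. This does not increase $w(\Pi)$. By Markov's inequality, the cut is reached with probability at most $c$, so $\Err$ and $\Pay$ each change by at most $c$. The resulting conversation has
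\[
\Err\le2c+n\delta,\qquad\Reg\le2c,\qquad\Pay\ge R-2c .
\]
Take $\delta=\varepsilon/(An)$ and $\eta=\varepsilon\delta^2/(An)$ for a large absolute constant $A$. The conversation is then $\varepsilon$-self-enforcing, pays at least $\OPTi-\varepsilon$, and has $O(n^3/\varepsilon^3)$ rounds. Lemma~\ref{lem:tarski} computes one that is at least as good. \qed

\begin{thebibliography}{99}

\bibitem[Aumann and Hart(1986)]{AH86}
R.~J. Aumann and S.~Hart. Bi-convexity and bi-martingales. \emph{Israel Journal of Mathematics}, 54:159--180, 1986.

\bibitem[Aumann and Hart(2003)]{AH03}
R.~J. Aumann and S.~Hart. Long cheap talk. \emph{Econometrica}, 71(6):1619--1660, 2003.

\bibitem[Babichenko et~al.(2024)]{BTXZ24}
Y.~Babichenko, I.~Talgam-Cohen, H.~Xu, and K.~Zabarnyi. Algorithmic cheap talk. In \emph{ACM Conference on Economics and Computation}, 2024.

\bibitem[Blondel and Canterini(2003)]{BC03}
V.~D. Blondel and V.~Canterini. Undecidable problems for probabilistic automata of fixed dimension. \emph{Theory of Computing Systems}, 36:231--245, 2003.

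\bibitem[Braverman and Schneider(2016)]{BS16}
M.~Braverman and J.~Schneider. Information complexity is computable. In \emph{International Colloquium on Automata, Languages, and Programming}, 2016.

\bibitem[Crawford and Sobel(1982)]{CS82}
V.~P. Crawford and J.~Sobel. Strategic information transmission. \emph{Econometrica}, 50(6):1431--1451, 1982.

\bibitem[Dawid(1982)]{D82}
A.~P. Dawid. The well-calibrated Bayesian. \emph{Journal of the American Statistical Association}, 77:605--610, 1982.

\bibitem[Dube(1993)]{Du93}
S.~Dube. Undecidable problems in fractal geometry. \emph{Complex Systems}, 7:423--444, 1993.

\bibitem[Feng and Tang(2025)]{FT25}
Y.~Feng and W.~Tang. Persuasive calibration. arXiv preprint, April 2025.

\bibitem[Forges(1990)]{F90}
F.~Forges. Equilibria with communication in a job market example. \emph{Quarterly Journal of Economics}, 105(2):375--398, 1990.

\bibitem[Foster and Vohra(1998)]{FV98}
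D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85(2):379--390, 1998.

\bibitem[Guo and Shmaya(2021)]{GS21}
Y.~Guo and E.~Shmaya. Costly miscalibration. \emph{Theoretical Economics}, 16(2):477--506, 2021.

\bibitem[Hart(1985)]{H85}
S.~Hart. Nonzero-sum two-person repeated games with incomplete information. \emph{Mathematics of Operations Research}, 10(1):117--153, 1985.

\bibitem[Hochman and Meyerovitch(2010)]{HM10}
M.~Hochman and T.~Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Annals of Mathematics}, 171(3):2011--2038, 2010.

\bibitem[Jain and Perchet(2024)]{JP24}
A.~Jain and V.~Perchet. Calibrated forecasting and persuasion. In \emph{ACM Conference on Economics and Computation}, 2024.

\bibitem[Kamenica and Gentzkow(2011)]{KG11}
E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6):2590--2615, 2011.

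\bibitem[Krishna and Morgan(2004)]{KM04}
V.~Krishna and J.~Morgan. The art of conversation: eliciting information from experts through multi-stage communication. \emph{Journal of Economic Theory}, 117(2):147--179, 2004.

\bibitem[Lipnowski and Ravid(2020)]{LR20}
E.~Lipnowski and D.~Ravid. Cheap talk with transparent motives. \emph{Econometrica}, 88(4):1631--1660, 2020.

\bibitem[Mao et~al.(2022)]{MPW22}
J.~Mao, R.~Paes Leme, and K.~Wang. Interactive communication in bilateral trade. In \emph{Innovations in Theoretical Computer Science}, 2022.

\bibitem[Myerson(1982)]{M82}
R.~B. Myerson. Optimal coordination mechanisms in generalized principal--agent problems. \emph{Journal of Mathematical Economics}, 10(1):67--81, 1982.

\bibitem[Post(1946)]{P46}
E.~L. Post. A variant of a recursively unsolvable problem. \emph{Bulletin of the American Mathematical Society}, 52:264--268, 1946.

\bibitem[Tarski(1951)]{T51}
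A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\end{thebibliography}
\end{document}
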